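\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\para}[1]{\paragraph{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Queue Length Regret Bounds for\\
Contextual Queueing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

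\begin{abstract}
We give a short proof of the theorem of Bae, Kang and Lee that their algorithm
CQB-$\varepsilon$ for contextual queueing bandits has queue length regret
$\widetilde{\mathcal O}(T^{-1/4})$. The difficulty is that the learner and the
optimal policy hold different jobs, and the original proof interpolates between
them through a chain of policy-switching queues. We compare the two queues
directly, by counting the jobs whose service rate lies below a threshold. A
two-case argument shows that, on every sample path, the learner's excess backlog
is at most the number of departures it has missed since its queue was last
empty. Standard concentration inequalities then finish the proof. The algorithm
and the range of horizons are unchanged, and the dependence on the dimension,
the feature covariance and the traffic slack improves. We also obtain a short
proof of the $\mathcal O(\log^2T)$ bound for adversarial contexts.
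\end{abstract}

\section{Introduction}

A scheduler in a data center or a language-model service must decide which
waiting job to run, and where, before it knows how well each server handles each
kind of job. \citet{bkl} model this task as a \emph{contextual queueing bandit}.
Each job has a feature vector in $\R^d$, a service attempt succeeds with a
probability given by an unknown logistic model, and a policy is judged by its
\emph{queue length regret} $R_T$, its expected excess backlog at time $T$ over a
policy that knows the model. Their main result, Theorem~5.5, states that the
algorithm CQB-$\varepsilon$ satisfies
\begin{equation}\label{eq:original}
R_T=\mathcal O\left(\frac{d^2\log^2T}{\sigma_0^8\eps^5\,T}
+\frac{d\log T}{\sigma_0^4\eps^3\,T^{1/4}}
+\frac{d^{3/2}\log^{3/2}T}{\sigma_0^5\eps^3\,T^{1/4}}
+\frac{d^2\log^{3/2}T}{\sigma_0^6\eps^3\,T^{1/2}}\right),
\end{equation}
where $\eps$ is the traffic slack and $\sigma_0^2$ bounds the eigenvalues of the
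second moment matrix of the features from below.

Much of their proof deals with what they call \emph{queue state misalignment}:
two policies that serve jobs in different orders are left with different jobs.
They introduce, for each round, a queue that switches from the learner to the
optimal policy in that round, and they compare consecutive queues by a
five-state case analysis. Cauchy--Schwarz splits each difference into two
factors, one of which needs an emptying-time estimate and a queue length tail
bound derived from a weighted exponential process. Both factors are then given
monotone envelopes and recombined by Chebyshev's sum inequality.

We replace these steps by one deterministic lemma and one application of
Hoeffding's inequality. The contributions are as follows.
\begin{itemize}
\item We prove that, for any policy and on every sample path, the excess backlog
is at most the number of departures missed in the current busy period
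(Lemma~\ref{lem:compare}). A miss is defined from the learner's own queue, so
after this lemma the optimal queue never appears again.

\item We deduce that CQB-$\varepsilon$ satisfies
\begin{equation}\label{eq:new}
R_T=\mathcal O\left(\frac{d^2\log^2T}{\sigma_0^8\eps^5\,T}
+\frac{d^{1/2}\log^{3/2}T}{\sigma_0\,\eps^2\,T^{1/4}}\right)
\end{equation}
under the hypotheses of the original theorem (Theorem~\ref{thm:main}). This
implies \eqref{eq:original}. The first terms agree, and our second term is
smaller than the third term of \eqref{eq:original} by the factor
$d/(\sigma_0^4\eps)\ge1$.

\item For adversarial contexts, we show that the algorithm CQB-Opt satisfies
$R_T=\mathcal O(d^2\log^2T/\eps)$ (Theorem~\ref{thm:adv}). This implies the
other regret bound of \citet[Theorem~6.3]{bkl}, which is
$\mathcal O(d^2\log^2T/\eps^{3/2}+d\log T/\eps^2)$.
\end{itemize}
No lemma from the queueing literature is assumed. The only results we quote are
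the standard inequalities stated in Appendix~\ref{app:aux}.

\section{Related Work}

\para{Queueing Bandits}
Without contexts, it is well known that only mistakes made since the queue last
emptied affect the regret. This observation goes back to
\citet{krishnasamy}; see also \citet{stahlbuhk}, \citet{krishnakumar} and
\citet{leekim}. Lemma~\ref{lem:compare} extends it to heterogeneous jobs. In
Section~\ref{sec:adv} we charge only the part of a service rate gap that exceeds
$\eps/2$, an idea taken from the satisficing regret analysis of \citet{freund}.

\para{Contextual Queueing Bandits}
We take from \citet{bkl} the model, both algorithms, the coupling through shared
uniform variables, and the use of exploration to control the design matrices.
\citet{bsl} carry the policy-switching analysis over to multinomial logit
feedback. \citet{bl1} reach the optimal rate $\widetilde{\mathcal O}(T^{-1/2})$
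with a different algorithm. Like us, they bound service rate gaps only in a
final window of rounds, which removes Chebyshev's sum inequality. Their proof
still relies on the policy-switching decomposition and on the bound for its
long-term factor. More recently, \citet{bl2} give an anytime rate-optimal
algorithm under weaker assumptions, and \citet{choi} study nonpreemptive
service. Our subject is the analysis of CQB-$\varepsilon$, and we claim no new
rate in $T$.

\para{Sample-Path Comparisons}
Comparing two queues through their ordered lists of remaining jobs is a
classical method, used by \citet{smith} to prove the optimality of shortest
remaining processing time. The optimal policy below is an instance of the $c\mu$
rule \citep{bvw}. Our potential is in this tradition, but it is used to bound
how far an imperfect policy can fall behind.

\para{Logistic Bandits}
The estimator and its confidence bound follow \citet{filippi} and \citet{faury}.
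We include the standard argument in order to verify the particular radius used by
CQB-$\varepsilon$.

\section{Problem Setting}

There are $K$ servers and one queue. Let $\X_t$ be the multiset of features of
the jobs waiting at the start of round $t$, drawn from a set $\X\subset\R^d$, and
let $Q(t)=|\X_t|$. As in the analysis of \citet{bkl}, the queue starts empty. If
$Q(t)>0$, the learner assigns a job $x_t\in\X_t$ to a server $k_t\in[K]$, and the
job departs with probability $\mu_t:=\mu(x_t\tp\theta^*_{k_t})$. Here
$\mu(z)=1/(1+e^{-z})$ and the parameters $\theta_k^*$ are unknown. If $Q(t)=0$,
nothing departs, nothing is learned, and we put $\mu_t:=0$. Then, with
probability $\lambda>0$, a job with feature $x^{(t)}$ joins the queue. The
indicators of departure and arrival are $D(t)$ and $A(t)$, with $A(0):=0$.

Define the \emph{rate} of a job, the best rate in the learner's queue, and the
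learner's \emph{gap} by
\[
p(x):=\max_{k\in[K]}\mu(x\tp\theta_k^*),\qquad
p_t:=\max_{x\in\X_t}p(x),\qquad
\Delta_t:=p_t-\mu_t\in[0,1],
\]
where $p_t:=0$ if the queue is empty. The optimal policy $\pi^*$ runs its own
queue $\X_t^*$, of length $Q^*(t)$, and always assigns a job of largest rate to
that job's best server. The queue length regret is $R_T:=\E[Q(T)-Q^*(T)]$. The
assumptions are those of \citet{bkl}.

\begin{assumption}\label{ass:norm}
All $x\in\X$ have $\|x\|_2\le1$, and all $\theta^*_k$ lie in
$\Theta:=\{\theta:\|\theta\|_2\le S\}$, with $S$ known.
\end{assumption}
\begin{assumption}\label{ass:kappa}
We have $\dot\mu(x\tp\theta)\ge1/\kappa$ whenever $x\in\X$ and $\theta\in\Theta$.
\end{assumption}
\begin{assumption}\label{ass:iid}
The features $x^{(t)}$ are i.i.d.\ with a law $\mathcal D$ satisfying
$\E_{x\sim\mathcal D}[xx\tp]\succeq\sigma_0^2\I$, where $\sigma_0>0$.
\end{assumption}
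\begin{assumption}\label{ass:slack}
For some $\eps>0$, every $x\in\X$ has $p(x)\ge\lambda+\eps$.
\end{assumption}

These force $\sigma_0\le1$, $\lambda+\eps<1$ and, since $\dot\mu\le1/4$, also
$\kappa\ge4$. As in \citet{bkl}, the $\mathcal O$-notation treats
$K,\kappa,S,\lambda$ and the regularization parameter $\lambda_0>0$ as constants,
and $\log(1/\delta)$ as $\mathcal O(\log T)$, where $\delta$ is the confidence
parameter. Our explicit bounds do not need these conventions.

Since $R_T$ depends only on the marginal laws of the two queues, we may couple
them. Both receive the same arrivals. In round $t$, each completes its chosen job
exactly when a shared variable $U_t\sim\mathrm{Unif}(0,1)$ is at most the success
probability of its choice. In particular, $D(t)=\ind{U_t\le\mu_t}$. For
exploration, the learner uses coins $E(t)\sim\mathrm{Bern}(\eta)$, where
$\eta:=T^{-1/2}$, and servers $J(t)\sim\mathrm{Unif}([K])$. All the variables
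$A(t),x^{(t)},U_t,E(t),J(t)$, $t\ge1$, are independent. Let $\F_t$ be generated by
those with index less than $t$, so that $x_t,k_t,\mu_t$ and $p_t$ are
$\F_t$-measurable.

\section{The Challenge and a Direct Comparison}\label{sec:tech}

\para{Queue State Misalignment}
The difference $Q(t)-Q^*(t)$ can grow in a round in which the learner makes no
mistake. For example, suppose that the learner holds one hard job and $\pi^*$
holds one easy job. The lengths agree, but $\pi^*$ may finish its job when the
learner cannot. We therefore look for an upper bound on $Q(t)-Q^*(t)$ that is
already positive in such a state.

\para{Counting Hard Jobs}
For $u\in[0,1]$, let $H_t(u)$ and $H_t^*(u)$ be the numbers of jobs of rate less
than $u$ in $\X_t$ and $\X^*_t$. Define
\[
\Phi_t:=\max_{u\in[0,1]}\big(H_t(u)-H^*_t(u)\big),\qquad
M_t:=\ind{\mu_t<U_t\le p_t}.
\]
We call round $t$ a \emph{miss} if $M_t=1$. In such a round the learner fails,
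although the best choice from its own queue would have succeeded. Note that
$\E[M_t]=\E[\Delta_t]$. Throughout, $s$ denotes the last round in $[T]$ with
$Q(s)=0$.

\begin{lemma}\label{lem:compare}
For every policy and on every sample path, $\Phi_{t+1}\le\Phi_t+M_t$ for all $t$.
Consequently,
\[
Q(T)-Q^*(T)\le\sum_{s<t<T}M_t .
\]
\end{lemma}

To show that $s$ is close to $T$, we compare the learner's queue with a random
walk. Put $L:=\lceil24\eps^{-2}\log T\rceil$.

\begin{lemma}\label{lem:walk}
Let $Z_2,\dots,Z_{T-1}\in[-1,1]$ be independent with means at most $-\eps/2$. With
probability at least $1-T^{-2}$,
\[
\sum_{j<t<T}Z_t\le\frac\eps4\big(L-(T-1-j)\big)\qquad\text{for all }j\in[T-1].
\]
\end{lemma}

Both proofs are in Appendix~\ref{app:tech}.

\section{Decaying Regret for Stochastic Contexts}\label{sec:main}

\para{Idea and Outline}
Once the initial exploration is over, the learner's queue has negative drift, so
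the last busy period is unlikely to exceed $L$ rounds. By
Lemma~\ref{lem:compare}, the regret is then essentially bounded by the sum of the
last $L$ expected gaps. By that time each server has received order $\sqrt T$
random samples, so each of these gaps is $\widetilde{\mathcal O}(T^{-1/4})$.

\begin{algorithm}[t]
\caption{CQB-$\varepsilon$ \citep{bkl}}\label{alg}
\begin{algorithmic}[1]
\For{each round $t=1,\dots,T$ with $Q(t)>0$}
  \If{$t\le\tau$ and $A(t-1)=1$}
    \State assign $x^{(t-1)}$ to the next server in the cyclic order $1,\dots,K$
  \ElsIf{$t>\tau$ and $A(t-1)=E(t-1)=1$}
    \State assign $x^{(t-1)}$ to server $J(t-1)$
  \Else \Comment{UCB round}
    \State choose $(x_t,k_t)\in\argmax_{x\in\X_t,\,k\in[K]}\;
      \mu(x\tp\widehat\theta_{t-1,k})+\beta_{t-1,k}\|x\|_{V_{t-1,k}^{-1}}$
  \EndIf
  \State observe $D(t)$ and update the statistics of the chosen server
\EndFor
\end{algorithmic}
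\end{algorithm}

\para{Algorithm}
Algorithm~\ref{alg} uses the following statistics. Let $\mathcal I_{t,k}$ be the
set of rounds $i\le t$ in which server $k$ was given a job, and put
\[
V_{t,k}:=\kappa\lambda_0\I+\sum_{i\in\mathcal I_{t,k}}x_ix_i\tp,\qquad
g_{t,k}(\theta):=\lambda_0\theta+\sum_{i\in\mathcal I_{t,k}}\mu(x_i\tp\theta)x_i .
\]
The maximum likelihood estimator $\widetilde\theta_{t,k}$ with penalty
$\frac{\lambda_0}2\|\theta\|_2^2$ solves
$g_{t,k}(\theta)=\sum_{i\in\mathcal I_{t,k}}D(i)x_i$. Its projection
is\footnote{\citet{bkl} take their estimator from \citet{faury}, but display the
projection without the term $\lambda_0\theta$. Appendix~\ref{app:disc} shows that
Theorem~\ref{thm:main} also holds for that version, with other absolute
constants.}
\[
\widehat\theta_{t,k}\in\argmin_{\theta\in\Theta}
\big\|g_{t,k}(\theta)-g_{t,k}(\widetilde\theta_{t,k})\big\|_{V_{t,k}^{-1}} .
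\]
The confidence radius is $\beta_{t,k}:=\beta_{|\mathcal I_{t,k}|}\le\beta_T$, where
\[
\beta_n:=\frac\kappa2\left(\sqrt{2d\log\Big(1+\frac n{\kappa\lambda_0d}\Big)
+\log\frac K\delta}+S\sqrt{\lambda_0}\right).
\]
The length of the first phase, rounded to an integer in either direction, is
\[
\tau:=\frac{2KN}\lambda+\frac{\log(1/\delta)}{2\lambda^2},\qquad
N:=C_3\left(\frac{d+\log(K/\delta)}{\sigma_0^4}
+\frac{16\beta_T^2}{\sigma_0^2(\eps-2\eta)^2}\right).
\]
\citet{bkl} leave the absolute constant $C_3$ unspecified. We allow any $C_3\ge16$.

\para{Regret Analysis}
The hypotheses of the original theorem are
Assumptions~\ref{ass:norm}--\ref{ass:slack} and
\begin{equation}\label{eq:hyp}
0<\delta\le T^{-2},\qquad T\ge\max\{\tau,4/\eps^2\}.
\end{equation}
They give $\beta_T^2\ge8\log T$ and $(\eps-2\eta)^2\le\eps^2$, so that
\begin{equation}\label{eq:order}
16/\eps^2\le L\le N\le\tau\le T,\qquad\text{and hence}\qquad\eta\le\eps/4 .
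\end{equation}
In particular, $\tau=\mathcal O(d\log T/(\sigma_0^4\eps^2))$. Let
$\ell_t:=\min_k\lambda_{\min}(V_{t,k})$, which is nondecreasing in $t$. We need
three routine estimates, proved in Appendix~\ref{app:lemmas}. The first is the
usual consequence of optimism, and it uses only Assumptions~\ref{ass:norm}
and~\ref{ass:kappa}.

\begin{lemma}\label{lem:ucb}
With probability at least $1-\delta$, every UCB round $t\le T$ satisfies
\[
\Delta_t\le2\beta_T\|x_t\|_{V^{-1}_{t-1,k_t}}\le2\beta_T/\sqrt{\ell_{t-1}} .
\]
\end{lemma}

The other two describe what each kind of exploration achieves under the
hypotheses above.

\begin{lemma}\label{lem:burn}
With probability at least $1-2\delta$, we have
$\ell_\tau\ge4C_3\beta_T^2/\eps^2\ge64\beta_T^2/\eps^2$.
\end{lemma}

\begin{lemma}\label{lem:late}
If $\tau+1+T/2\le t\le T$, then $\E[\Delta_t]\le6\gamma$, where
$\displaystyle\gamma:=\sqrt{\frac K\lambda}\;
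\frac{\beta_T+\sqrt{Kd}}{\sigma_0T^{1/4}}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:norm}--\ref{ass:slack} and \eqref{eq:hyp},
CQB-$\varepsilon$ satisfies
\[
R_T\le\frac{12\tau^2}{\eps T}+7L\gamma .
\]
In particular, \eqref{eq:new} and \eqref{eq:original} hold.
\end{theorem}

\begin{proof}[Proof sketch]
By Lemmas~\ref{lem:ucb} and~\ref{lem:burn}, after round $\tau$ the increments of a
nonempty queue are dominated by those of a random walk with drift $-\eps/2$.
Lemma~\ref{lem:walk} then gives $R_T\le2\tau$, which suffices when
$T\le6\tau/\eps$. For larger $T$ it gives $T-1-s\le L$, and
Lemmas~\ref{lem:compare} and~\ref{lem:late} apply. The details are in
Appendix~\ref{app:main}.
\end{proof}

\section{Polylogarithmic Regret for Adversarial Contexts}\label{sec:adv}

Now drop Assumption~\ref{ass:iid}. An adversary chooses the features, possibly
adaptively, while $(A(t),U_t)$ remains independent of the past $\F_t$. The
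algorithm CQB-Opt of \citet{bkl} applies the UCB rule whenever the queue is
nonempty.

\begin{theorem}\label{thm:adv}
Let $T\ge2$ and $0<\delta\le1/T$. Under Assumptions~\ref{ass:norm},
\ref{ass:kappa} and~\ref{ass:slack}, CQB-Opt satisfies
\[
R_T\le\E[Q(T)]\le2+\frac{\eps L}4+\frac1{2\eps}
\left(1+8Kd\beta_T^2\log\Big(1+\frac T{\kappa\lambda_0d}\Big)\right)
=\mathcal O\left(\frac{d^2\log^2T}\eps\right).
\]
\end{theorem}

\begin{proof}[Proof sketch]
No comparison with $\pi^*$ is needed. Relative to a server of constant rate
$\lambda+\eps/2$, the learner loses at most
$(\Delta_t-\eps/2)^+\le\Delta_t^2/(2\eps)$ expected departures in round $t$. The
elliptical potential lemma bounds the sum of these losses. The details are in
Appendix~\ref{app:adv}.
\end{proof}

\section{Conclusion}

Misaligned queues can be compared directly once jobs are counted below every
rate threshold. The resulting potential rises only at a miss and vanishes when
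the learner's queue empties, so the regret of CQB-$\varepsilon$ reduces to its
estimation error in the last $\mathcal O(\eps^{-2}\log T)$ rounds.
Lemma~\ref{lem:compare} uses neither the logistic model nor the law of the
arrivals, and it may shorten the analysis of other single-queue algorithms. We do
not know whether a similar potential exists for several queues.

\appendix

\section{Proofs for Section~\ref{sec:tech}}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:compare}}

Every rate is less than $1$, so the choice $u=1$ gives $Q(t)-Q^*(t)\le\Phi_t$.

Fix $u$. An arrival changes $H(u)$ and $H^*(u)$ equally, and a departure from the
learner's queue cannot increase $H(u)$. Hence
$H_{t+1}(u)-H^*_{t+1}(u)\le\Phi_t$ unless $\pi^*$ completes a job $y$ with
$p(y)<u$ in round $t$. Suppose that it does. Since $y$ has the largest rate in
$\X^*_t$, we have $H_t^*(u)=Q^*(t)$, and therefore
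\begin{equation}\label{eq:step}
H_{t+1}(u)-H^*_{t+1}(u)\le\big(Q(t)-D(t)\big)-\big(Q^*(t)-1\big).
\end{equation}
\begin{itemize}
\item[(C1)] If $U_t\le p_t$, then $1-D(t)=M_t$. The right side of \eqref{eq:step}
equals $Q(t)-Q^*(t)+M_t\le\Phi_t+M_t$.
\item[(C2)] If $U_t>p_t$, use $U_t$ as a threshold. All of the learner's jobs have
rate below $U_t$, so $H_t(U_t)=Q(t)$. The completed job $y$ has $p(y)\ge U_t$, so
$H^*_t(U_t)\le Q^*(t)-1$. The right side of \eqref{eq:step} is thus at most
$H_t(U_t)-H_t^*(U_t)\le\Phi_t$.
\end{itemize}
Maximizing over $u$ gives $\Phi_{t+1}\le\Phi_t+M_t$. The learner's queue is empty
in round $s$, so $\Phi_s=M_s=0$. Summing from $s$ to $T-1$ gives
$Q(T)-Q^*(T)\le\Phi_T\le\sum_{s<t<T}M_t$. \qed

\subsection{Proof of Lemma~\ref{lem:walk}}

The sum has $n=T-1-j$ terms, and the case $n=0$ is trivial. For $n\ge1$, a
violation requires the sum to exceed its mean by at least $\eps(L+n)/4$. By
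Lemma~\ref{lem:hoeffding} and $(L+n)^2\ge4Ln$, this has probability at most
$\exp(-\eps^2(L+n)^2/(32n))\le e^{-\eps^2L/8}\le T^{-3}$. Take a union bound over
$j$. \qed

\section{Proofs for the Lemmas in Section~\ref{sec:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:ucb}}

For each server $k$, apply Lemma~\ref{lem:self}(a) with $a=\kappa\lambda_0$,
$\delta'=\delta/K$ and $\xi_i=D(i)-\mu_i$, taking $X_i=x_i$ if server $k$ is used
in round $i$ and $X_i=0$ otherwise. Drop the indices $t,k$ and write
$\beta=\beta_{t,k}$. We have
$g(\widetilde\theta)-g(\theta^*)=\sum_{i\le t}\xi_iX_i-\lambda_0\theta^*$ and
$\lambda_0\|\theta^*\|_{V^{-1}}\le S\sqrt{\lambda_0}$. Hence, with probability at
least $1-\delta$, for all $t$ and $k$,
\begin{equation}\label{eq:score}
\|g(\widetilde\theta)-g(\theta^*)\|_{V^{-1}}\le2\beta/\kappa .
\end{equation}
Since $\theta^*\in\Theta$, the definition of $\widehat\theta$ and the triangle
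inequality give $\|g(\widehat\theta)-g(\theta^*)\|_{V^{-1}}\le4\beta/\kappa$. By
Assumption~\ref{ass:kappa}, $\nabla g\succeq V/\kappa$ on the convex set $\Theta$,
so $\|\widehat\theta-\theta^*\|_V^2\le
\kappa\langle\widehat\theta-\theta^*,g(\widehat\theta)-g(\theta^*)\rangle$. As
$\mu$ is $\frac14$-Lipschitz, Cauchy--Schwarz yields
\begin{equation}\label{eq:pred}
|\mu(x\tp\widehat\theta)-\mu(x\tp\theta^*)|
\le\frac14\|\widehat\theta-\theta^*\|_V\|x\|_{V^{-1}}
\le\frac\kappa4\|g(\widehat\theta)-g(\theta^*)\|_{V^{-1}}\|x\|_{V^{-1}},
\end{equation}
which is at most $\beta\|x\|_{V^{-1}}$. So the UCB index of each pair exceeds its
true success probability by an amount between $0$ and $2\beta\|x\|_{V^{-1}}$. In a
UCB round, the largest index is therefore at least $p_t$ and at most
$\mu_t+2\beta_T\|x_t\|_{V^{-1}_{t-1,k_t}}$. The last inequality of the lemma
follows from $\|x_t\|_2\le1$. \qed

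\subsection{Proof of Lemma~\ref{lem:burn}}

Let $n=\lceil N/2\rceil\le N-1$. The number of arrivals in rounds $1,\dots,\tau-1$
has mean $\lambda(\tau-1)\ge2KN-2\ge2Kn$. By Lemma~\ref{lem:chernoff} in dimension
one, it is at least $Kn$ except with probability $e^{-Kn/4}\le\delta$. In that
case, by round $\tau$ server $k$ has been given the arrivals numbered
$k,k+K,\dots,k+(n-1)K$.

Unconditionally, the features of these $n$ arrivals are i.i.d.\ with law
$\mathcal D$. By Lemma~\ref{lem:chernoff}, the sum of their outer products has
smallest eigenvalue at least $n\sigma_0^2/2\ge4C_3\beta_T^2/\eps^2$, except with
probability $de^{-n\sigma_0^2/8}\le de^{-d-\log(K/\delta)}\le\delta/K$. A union
bound over the $K+1$ exceptional events completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:late}}

Put $m=\lambda\sigma_0^2\sqrt T/(2K)$, so that
$\sqrt{8/m}\,(\beta_T+\sqrt{Kd})=4\gamma$. For each $k$,
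\[
V_{t-1,k}\succeq\sum_{i=\tau}^{t-2}A(i)E(i)\ind{J(i)=k}\,x^{(i)}(x^{(i)})\tp .
\]
The sum has at least $T/2$ independent terms, each with mean at least
$(\lambda\eta\sigma_0^2/K)\I$, so its mean is at least $m\I$. By
Lemma~\ref{lem:chernoff},
\[
\P(\ell_{t-1}\le m/2)\le\min\{1,Kde^{-m/8}\}\le\min\{1,8Kd/m\}\le\sqrt{8Kd/m}.
\]
We have $\Delta_t\le2\beta_T\sqrt{2/m}$ unless this event occurs, or $E(t-1)=1$,
or the conclusion of Lemma~\ref{lem:ucb} fails. Since $\Delta_t\le1$ and
$\eta,\delta\le T^{-1/4}\le\gamma$,
\[
\E[\Delta_t]\le\sqrt{8/m}\,\big(\beta_T+\sqrt{Kd}\big)+\eta+\delta\le6\gamma,
\]
as claimed. \qed

\section{Regret Analyses}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $t\ge2$, let
\[
Z_t:=A(t)-\ind{E(t-1)=0,\ U_t\le\lambda+3\eps/4}.
\]
These variables are independent, and $\E[Z_t]\le-3\eps/4+\eta\le-\eps/2$ by
\eqref{eq:order}. Let $\mathcal G$ be the event that the conclusions of
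Lemmas~\ref{lem:walk}, \ref{lem:ucb} and~\ref{lem:burn} all hold. Since
$\P(\mathcal G^c)\le4T^{-2}$ and $Q(T)\le T$, the event $\mathcal G^c$ contributes
at most $4/T$ to $R_T$.

Work on $\mathcal G$, and consider a round $t>\tau$ with $Q(t)>0$. If $E(t-1)=0$,
it is a UCB round, so $\Delta_t\le2\beta_T/\sqrt{\ell_\tau}\le\eps/4$, and
Assumption~\ref{ass:slack} gives $\mu_t\ge\lambda+3\eps/4$. If $E(t-1)=1$, then
$Z_t=A(t)$. In both cases $A(t)-D(t)\le Z_t$. For $t\le\tau$ we use the trivial
bound $A(t)-D(t)\le Z_t+1$. If $Q(T)>0$, then $s<T$ and $Q(s+1)=1$, so
\begin{equation}\label{eq:busy}
0\le Q(T)-1=\sum_{s<t<T}\big(A(t)-D(t)\big)
\le(\tau-s)^++\frac\eps4\big(L-(T-1-s)\big).
\end{equation}

\begin{itemize}
\item[(C1)] Suppose $T\le6\tau/\eps$. By \eqref{eq:busy}, $Q(T)\le\tau+L/4$ on
$\mathcal G$. With \eqref{eq:order}, this gives
\[
R_T\le\tau+\frac L4+\frac4T\le2\tau\le\frac{12\tau^2}{\eps T}.
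\]

\item[(C2)] Suppose $T>6\tau/\eps$. On $\mathcal G$ we cannot have $s<\tau$, because
\eqref{eq:busy} would then give $T\le(s+1)+L+4\tau/\eps\le6\tau/\eps$. Hence
either $s=T$, or $(\tau-s)^+=0$ in \eqref{eq:busy}. Both imply $T-1-s\le L$.
Lemma~\ref{lem:compare} now gives $Q(T)-Q^*(T)\le\sum_{t=T-L}^{T-1}M_t$ on
$\mathcal G$. Each round in this sum has $t-1-\tau\ge T-3\tau\ge T/2$, so
Lemma~\ref{lem:late} yields
\[
R_T\le\sum_{t=T-L}^{T-1}\E[\Delta_t]+\frac4T\le6L\gamma+\frac4T\le7L\gamma .
\]
\end{itemize}
This proves the explicit bound. Substituting
$\tau=\mathcal O(d\log T/(\sigma_0^4\eps^2))$, $L=\mathcal O(\log T/\eps^2)$ and
$\beta_T=\mathcal O(\sqrt{d\log T})$ gives \eqref{eq:new}, and hence
\eqref{eq:original}. \qed

\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

Let $Z_t:=A(t)-\ind{U_t\le\lambda+\eps/2}$ and
$W_t:=\ind{Q(t)>0,\ \mu_t<U_t\le\lambda+\eps/2}$. The $Z_t$ are independent with
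mean $-\eps/2$, and $A(t)-D(t)\le Z_t+W_t$ whenever $Q(t)>0$. Sum over $s<t<T$ and
apply Lemma~\ref{lem:walk}. Outside an event of probability at most $T^{-2}$, on
which $Q(T)\le T$, we get $Q(T)\le1+\eps L/4+\sum_{t<T}W_t$. By
Assumption~\ref{ass:slack} and $(\Delta_t-\eps)^2\ge0$,
\[
\E[W_t\mid\F_t]\le(\Delta_t-\eps/2)^+\le\frac{\Delta_t^2}{2\eps},
\qquad\text{so}\qquad
\E[Q(T)]\le2+\frac{\eps L}4+\frac1{2\eps}\,\E\Big[\sum_{t<T}\Delta_t^2\Big].
\]
The gap is zero when the queue is empty. In the other rounds, on the event of
Lemma~\ref{lem:ucb}, we have
$\Delta_t^2\le4\beta_T^2\min\{1,\|x_t\|^2_{V^{-1}_{t-1,k_t}}\}$, because
$\Delta_t\le1\le2\beta_T$. Applying Lemma~\ref{lem:self}(b) to each server gives
\[
\E\Big[\sum_{t<T}\Delta_t^2\Big]
\le T\delta+8Kd\beta_T^2\log\Big(1+\frac T{\kappa\lambda_0d}\Big).
\]
Since $T\delta\le1$, the theorem follows. \qed

\section{Auxiliary Lemmas}\label{app:aux}

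\begin{lemma}[{\citealp[Theorem~2]{hoeffding}}]\label{lem:hoeffding}
A sum of $n$ independent variables with values in $[-1,1]$ exceeds its mean by
$a>0$ or more with probability at most $e^{-a^2/(2n)}$.
\end{lemma}

\begin{lemma}[{Matrix Chernoff bound; \citealp[Theorem~1.1]{tropp}}]
\label{lem:chernoff}
Let $Y_1,\dots,Y_n$ be independent symmetric $d\times d$ matrices with
$0\preceq Y_i\preceq\I$ and $\sum_i\E[Y_i]\succeq m\I$, where $m>0$. Then
$\P\big(\lambda_{\min}(\sum_iY_i)\le m/2\big)\le de^{-m/8}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem~1, Lemmas~10 and~11]{aps}}]\label{lem:self}
Let $X_i\in\R^d$ be $\F_i$-measurable with $\|X_i\|_2\le1$. For $a>0$, let
$V_t=a\I+\sum_{i\le t}X_iX_i\tp$, and let $n_t$ be the number of nonzero vectors
among $X_1,\dots,X_t$.
\begin{itemize}
\item[(a)] Let $\xi_i$ be $\F_{i+1}$-measurable and conditionally
$\frac12$-sub-Gaussian given $\F_i$, as a centered Bernoulli variable is. With
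probability at least $1-\delta'$, for all $t\ge0$,
\[
\Big\|\sum_{i\le t}\xi_iX_i\Big\|^2_{V_t^{-1}}
\le\frac d4\log\Big(1+\frac{n_t}{ad}\Big)+\frac12\log\frac1{\delta'} .
\]
\item[(b)] For all $t$, we have
$\sum_{i\le t}\min\{1,\|X_i\|^2_{V_{i-1}^{-1}}\}\le2d\log(1+t/(ad))$.
\end{itemize}
\end{lemma}

\section{Discussions}\label{app:disc}

\para{The projection without the ridge term}
Suppose that $\widehat\theta$ instead minimizes
$\|h(\theta)-h(\widetilde\theta)\|_{V^{-1}}$ over $\Theta$, where
$h(\theta)=g(\theta)-\lambda_0\theta$, as displayed in \citet{bkl}. The proof of
Theorem~\ref{thm:main} uses the estimator only through the bound $\Delta_t\le2b$
in UCB rounds, where $b:=\beta_T/\sqrt{\ell_{t-1}}$. We show that on the event
\eqref{eq:score} this version satisfies $\Delta_t\le9b$. The same proof then gives
the theorem for $C_3\ge324$, with $21$ in place of $7$.

We may assume $b\le1/4$, since $\Delta_t\le1$. Fix a server, take its statistics at
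time $t-1$, and put $v=\widetilde\theta-\theta^*$. From $|\ddot\mu|\le\dot\mu$ we
get $\nabla g(\theta^*+rv)\succeq e^{-r\|v\|_2}V/\kappa$ for $r\in[0,1]$. Integrate
over $r$, and use \eqref{eq:score} together with
$\int_0^1e^{-rw}\,dr\ge1/(1+w)$ for $w\ge0$. This gives
\[
\|v\|_V\le2\beta_T(1+\|v\|_2)\le2\beta_T+2b\|v\|_V,
\qquad\text{so}\qquad\|v\|_V\le4\beta_T .
\]
Since $\lambda_0\|v\|_{V^{-1}}\le\|v\|_V/\kappa$, it follows that
$\|h(\widetilde\theta)-h(\theta^*)\|_{V^{-1}}\le6\beta_T/\kappa$. The definition
of $\widehat\theta$ then yields
\[
\|g(\widehat\theta)-g(\theta^*)\|_{V^{-1}}
\le12\beta_T/\kappa+2S\sqrt{\lambda_0}\le16\beta_T/\kappa .
\]
By \eqref{eq:pred}, every prediction error is at most $4b$. Every bonus lies in
$[0,b]$, so $\Delta_t\le9b$.

\end{document}
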